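# On the worst case behavior of two-stage depth based classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many depth based classifiers work in two stages. An observation is first replaced by its depths with respect to the individual training samples, and a rule fitted to the whole training data is then applied to these depths. This paper shows that no choice of depth makes such a procedure free of the curse of dimensionality, even for two populations separated by a hyperplane. We allow $p$ arbitrary non-random scores for each class, computed from the sample of that class alone, followed by any rule built from $L$ polynomial inequalities of degree at most $r$. Suppose that the dimension $d$ exceeds $(\log 2L)^2$ times a constant depending on $p$, $r$ and $\epsilon$. Then, for every sample size, there are linearly separable populations with smooth densities on which the misclassification rate is at least $1/2-\epsilon$, however the second stage is chosen. These populations depend on the scores and on the sample size. In every dimension above a threshold depending only on $p$ and $r$, no fixed $L$ gives uniform consistency. Conversely, for a suitable score and large samples, $\exp\{O(d^2\log d\,\log(1/\epsilon))\}$ inequalities give error at most $\epsilon$ on all linearly separable populations with densities.

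**Keywords and Phrases :** Bayes risk, curse of dimensionality, data depth, DD-plot, linear separability, misclassification rates, partition trees, Ramsey's theorem.

## 1 Introduction : depth as a reduction of dimension

Ghosh and Chaudhuri (2005) proposed two ways of using data depth in discriminant analysis. The maximum depth classifier compares the depths of an observation in the competing classes, and it is asymptotically optimal for unimodal elliptic location shift models with equal priors. For general elliptic populations, they showed that the Bayes rule is still a function of the depths. This led to their classifier $HD^*$, in which one-dimensional summaries of the classes are combined using constants and bandwidths found by cross-validation. One attraction of this method is that smoothing takes place in one dimension, whatever the dimension of the data.

Much of the later literature follows the same plan. Polynomial separators in the depth versus depth plot (DD-plot) are used by Li, Cuesta-Albertos and Liu (2012) and Lange, Mosler and Mozharovskyi (2014). Several depths at a time, and more flexible second stages such as nearest neighbors, have also been considered (see e.g., Cuesta-Albertos, Febrero-Bande and Oviedo de la Fuente, 2017; Hubert, Rousseeuw and Segaert, 2017).

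Particular depths have known defects. Empirical half-space depth vanishes outside the convex hull of the sample, and population depth contours need not be density contours (Dutta, Ghosh and Chaudhuri, 2011). It is natural to hope that a better depth would give a classifier with a distribution free guarantee. There is no obstacle at the population level, since the values of the two densities at an observation determine the Bayes rule. The simplest finite sample test is that of two populations separated by a hyperplane. Here any hyperplane separating the two training samples, of size $n$ each, has expected error $O(d\log n/n)$, uniformly over the populations (see e.g., Haussler and Welzl, 1987).

The closest earlier work comes from learning theory. Goldberg (2001, 2006) asked whether learning becomes harder when each class is scored from its own sample and the larger score wins. He gave algorithms of this type for several problems, including linear separation in the plane. Long, Servedio and Simon (2007) constructed a learning problem on which all rules that compare separately fitted probability models fail. These papers do not give lower bounds for a flexible second stage fitted to both samples, which is how depth based methods deal with non-elliptic data.

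In this article, we obtain such lower bounds. Section 2 shows that a second stage working on a fixed number of depths needs at least $\exp(c\sqrt d)$ pieces of bounded degree before it can guarantee a fixed advantage over tossing a coin. No amount of data removes this requirement. Section 3 shows that a sufficiently large number of pieces, not depending on the sample size, is enough. Proofs are given in the Appendix.

## 2 Two-stage depth based classifiers

Consider two populations $F_1,F_2$ on $R^d$ with equal priors, and independent training samples $S_1,S_2$, each of size $n$. We call the populations *separable* if their supports lie in the two opposite open half-spaces of some hyperplane. The Bayes risk is then zero.

By *depth maps* we mean any two Borel functions
$$D_j:(R^d)^n\times R^d\to R^p,\qquad j=1,2 .$$
No invariance, continuity or monotonicity is assumed, and the maps may depend on $n$ and $d$. They are non-random, so any random directions used in their computation are regarded as fixed in advance. The first stage replaces $\mathbf x$ by
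$$Z(\mathbf x)=\big(D_1(S_1,\mathbf x),\,D_2(S_2,\mathbf x)\big)\in R^{2p}.$$

For positive integers $r$ and $L$, let $\mathcal C(r,L)$ consist of all maps $c:R^{2p}\to\{1,2\}$ of the form
$$c(\mathbf z)=\psi\big(I\{P_1(\mathbf z)>0\},\ldots,I\{P_L(\mathbf z)>0\}\big),$$
where the $P_l$ are polynomials of degree at most $r$ and $\psi$ is arbitrary. We write
$$q=\binom{2p+r}{r}$$
for the number of coefficients of one such polynomial. A *selection rule* chooses $\hat c\in\mathcal C(r,L)$ in a measurable way. It may use both samples, additional randomization, and even the true populations. Its average misclassification rate is
$$\Delta_n=\frac12\sum_{j=1}^2P\{\hat c(Z(\mathbf X_j))\ne j\},$$
where $\mathbf X_j\sim F_j$ is independent of everything else. Some examples are given below.

- Maximum depth classifiers have $p=r=1$ and $L\le2$. So do rules that compare two separately computed density estimates using a tuned cut-off. Classifying observations of zero depth by their nearest neighbor adds one score for each class and a bounded number of inequalities.
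- The classifier $HD^*$, with bandwidths selected from a fixed grid of $p$ values, has $r=L=1$.
- A polynomial separator of degree $r$ in the DD-plot has $p=L=1$.
- A tree, or a vote among trees, with $L$ linear splits in all has $r=1$.

### 2.1 Lower bounds for misclassification rates

**Theorem 2.1 :** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1/2$, and suppose that*
$$d\ \ge\ (q/\epsilon)^{C}\,(\log 2L)^2 .$$
*Then, for every $n$ and all depth maps with values in $R^p$, there exist separable populations with compactly supported $C^\infty$ densities such that every selection rule from $\mathcal C(r,L)$ has $\Delta_n\ge 1/2-\epsilon$.*

The condition on $d$ does not involve $n$. Thus the sample may be so large that a linear classifier in the original variables is almost perfect. Since the selection rule may know the populations, the failure cannot be repaired by better tuning.

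For fixed $p$, $r$ and $\epsilon$, a worst case error below $1/2-\epsilon$ requires $2L\ge\exp(c\sqrt d)$, with $c=c(p,r,\epsilon)>0$. Some dependence of the dimension threshold on $p$ is unavoidable, because for $p=d$ one can take $D_1(S_1,\mathbf x)=\mathbf x$.

Nonparametric second stages have a complexity that grows with $n$. For them, the theorem gives a bound on the sample size.

**Corollary 2.1 :** *Suppose that the second stage is one of the following:*

*(i) a majority vote among any number of Euclidean nearest neighbors of $Z(\mathbf x)$;*

*(ii) a tree with linear splits and at most $2n$ leaves;*

*(iii) any rule that uses $Z(\mathbf x)$ only through the ranks of its co-ordinates among those of the training observations.*

*Then the conclusion of Theorem 2.1 holds for these rules whenever $d\ge C(p,\epsilon)(\log 2n)^2$, for a constant $C(p,\epsilon)$ depending only on $p$ and $\epsilon$.*

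Theorem 2.1 says nothing when $L$ is very large compared with $d$. The next result covers all $L$ in a single dimension.

**Theorem 2.2 :** *There is an absolute constant $C$ such that, for all $p,r,L$, some $c_0=c_0(p,r,L)>0$ has the following property. For every $d\ge q^C$, every $n$ and all depth maps with values in $R^p$, there exist separable populations with compactly supported $C^\infty$ densities such that every selection rule from $\mathcal C(r,L)$ has $\Delta_n\ge c_0$.*

In both theorems, one may mix the populations with a normal distribution of weight $w$. This changes $\Delta_n$ by at most $(2n+1)w$. Hence the bounds hold, up to an arbitrarily small loss, for everywhere positive densities with arbitrarily small Bayes risk.

### 2.2 Description of the method

The measurement vector is divided into $k$ blocks, in each of which the observations lie near a curve. In one unknown block, the two classes occupy alternating arcs of the curve. In the other blocks they overlap. Either sample, taken alone, has the same order structure in both kinds of block. The proof then has three parts.

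1. By Ramsey's theorem, the populations can be placed where certain geometric tests on the depths depend only on the order of the points along the curves. A dimension count shows that each test can react to the interleaving of the two samples in only a few blocks.
2. A partition tree in the depth space summarizes an observation by $O(\log 2L)$ such tests. Every rule in $\mathcal C(r,L)$ is nearly a function of this summary.
3. For most observations, the summary is the same for most choices of the separating block. It is too short to carry information about most of the $k$ blocks.

Several ingredients are borrowed. Ramsey's theorem was used for lower bounds in learning by Alon, Livni, Malliaris and Moran (2019). The dimension count is a finite analogue of bounds on dp-rank in model theory (see e.g., Kaplan, Onshuus and Usvyatsov, 2013). Partition trees go back to Willard (1982), and the normalization of Forster (2002) was used for point location by Kane, Lovett and Moran (2018). The last step is the usual information bound for the index problem (see e.g., Kremer, Nisan and Ron, 1999).

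## 3 More on the complexity of the second stage

The restriction on $L$ in Theorem 2.1 cannot be dropped, and the constant $c_0$ in Theorem 2.2 must tend to zero as $L\to\infty$.

**Theorem 3.1 :** *There is an absolute constant $C$ such that, for every $d$ and $0<\epsilon<1/2$, there exist $n_0$ and*
$$L\le\exp\{C\,d^2\log(2d)\log(1/\epsilon)\}$$
*with the following property. For $n\ge n_0$, there are real valued depth maps and a selection rule from $\mathcal C(1,L)$, based on the training data alone, such that $\Delta_n\le\epsilon$ for all separable populations having densities.*

Hence, for fixed $p$, $r$ and $\epsilon$, the smallest $L$ that guarantees error $\epsilon$ in large samples has a logarithm of order between $\sqrt d$ and $d^2\log d$. The score used in Theorem 3.1 numbers the cells of a partition. It is a depth map in our sense, but it does not measure centrality.

## 4 Concluding remarks

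For elliptic populations, a pair of depths retains everything needed for classification. Our results show that no construction of a fixed number of empirical depths has a comparable property, uniformly over separable populations, unless the second stage is very complex.

These are worst case statements. The unfavorable populations depend on $n$ and on the depth maps, and their margin of separation may be extremely small relative to their spread. The results therefore do not contradict consistency for a fixed pair of populations. Nor do they apply when the first stage uses both samples, as with a pooled scatter matrix or the depth based neighborhoods of Paindaveine and Van Bever (2015).

We have not determined the exact power of $d$ in $\log L$. Also, for a single polynomial in the DD-plot, Theorem 2.1 only forces its degree to grow like a power of $d$. We do not know whether it must grow faster.

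## Appendix : Proofs

We write $[N]=\{1,\ldots,N\}$. Vectors in $R^q$ are in *general position* if any $q$ or fewer of them are linearly independent. The following known results are used.

**(F1)** If $\mathbf v_1,\ldots,\mathbf v_t\in R^q$, $t\ge q$, are in general position, there is a nonsingular $A$ with $t^{-1}\sum_s(A\mathbf v_s)(A\mathbf v_s)'/\|A\mathbf v_s\|^2=\mathbf I/q$ (Forster, 2002).

**(F2)** For a class of sets of Vapnik Chervonenkis (VC) dimension $\nu$, empirical probabilities converge uniformly in expectation, at a rate depending only on $\nu$. Also, every finite set has a subset of size $O(\nu\eta^{-2}\log(2\nu/\eta))$ that reproduces the proportion of every set in the class to within $\eta$ (Vapnik and Chervonenkis, 1971; Haussler and Welzl, 1987).

**(F3)** Projections of semialgebraic sets are semialgebraic, and every semialgebraic family of nonempty sets has a semialgebraic selection (van den Dries, 1998).

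**(F4)** Any $s$ polynomials of degree at most $b$ in $\nu$ variables have at most $C(\nu,b)\,s^\nu$ distinct sign vectors (Pollack and Roy, 1993).

**(F5)** Given $s_1,\ldots,s_k$, $N$ and a number of colors, there is $M$ with the following property. For every coloring of the tuples $(E_1,\ldots,E_k)$ with $E_j\subset[M]$ and $|E_j|=s_j$, there are $N$-element sets $H_j\subset[M]$ such that all tuples with $E_j\subset H_j$ have the same color (Graham, Rothschild and Spencer, 1990). By repeated application, this holds for any fixed number of colorings simultaneously.

**Labels.** Let $q\ge2$. For $\mathbf v\in R^q\setminus\{\mathbf 0\}$, define its *label*
$$g(\mathbf v)=\big(\lfloor 4q\,v_1/\|\mathbf v\|\rfloor,\ldots,\lfloor 4q\,v_q/\|\mathbf v\|\rfloor\big).$$
There are at most $B=(8q+1)^q$ labels. Unit vectors with the same label are at distance less than $1/(4\sqrt q)$. We say that $\mathbf w\in R^q$ *cuts* a label if $I\{\mathbf w'\mathbf v>0\}$ is not constant on the vectors with that label.

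By (F3), for each $t\ge q$ we can fix a semialgebraic map $A_t(\mathbf v_1,\ldots,\mathbf v_t)$ into the nonsingular matrices that satisfies the identity in (F1) whenever its arguments are in general position. Put
$$\gamma(\mathbf v;\mathbf v_1,\ldots,\mathbf v_t)=g\big(A_t(\mathbf v_1,\ldots,\mathbf v_t)\,\mathbf v\big).$$
This is a semialgebraic function with finitely many values.

**Lemma 2.1 :** There is $T=O(q^5)$ such that every finite set $V\subset R^q$ in general position, with $|V|\ge q$, contains *pivots* $\mathbf v_1,\ldots,\mathbf v_t$, $q\le t\le T$, with the following property. For every $\mathbf w$, the label $\gamma(\mathbf v;\mathbf v_1,\ldots,\mathbf v_t)$ is not cut by $\mathbf w$ for at least a fraction $1/(2q)$ of the $\mathbf v\in V$.

**Proof of Lemma 2.1 :** The positivity sets of quadratic forms on $R^q$ have VC dimension at most $q^2$. Let $T\ge2q$ be the size bound in (F2) for this class and $\eta=1/(4q)$. If $|V|\le T$, take all of $V$ as pivots. Otherwise take the subset given by (F2). This subset has at least $q$ elements. For if it were orthogonal to some $\mathbf w\neq\mathbf 0$, the set $\{\mathbf v:(\mathbf w'\mathbf v)^2>0\}$ would miss it while containing more than half of $V$.

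Let $A=A_t(\mathbf v_1,\ldots,\mathbf v_t)$. The zero vector cuts no label, so assume $\|\mathbf w\|=1$. The quantity $(\mathbf w'A\mathbf v)^2/\|A\mathbf v\|^2$ is at most 1, and its mean over the pivots is $1/q$. So it exceeds $1/(4q)$ for at least a fraction $3/(4q)$ of the pivots, and hence for at least a fraction $1/(2q)$ of $V$. For each such $\mathbf v$, the unit vector $A\mathbf v/\|A\mathbf v\|$ is at distance more than $1/(2\sqrt q)$ from $\mathbf w^\perp$. Its label is therefore not cut. □

**The partition tree.** Let $(\mathbf v_\xi)_{\xi\in Q}$ be a finite family in general position, and let $h\ge1$. We build a tree of height $h$ whose root has member set $Q$. A node at a depth less than $h$ is *live* if it has at least $q$ members. At a live node, choose pivots among its members by Lemma 2.1, and distribute the members among its children according to their labels $\gamma$. Other nodes are not split.

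The *address* $\mathrm{ad}(\xi)$ is the sequence of labels along the path of $\xi$, completed to length $h$ by a symbol $*$ if the path stops early. There are at most $(B+1)^h$ addresses. The tree has two properties.

**(T1)** At most $qB^h$ members have an address containing $*$.

**(T2)** Attach an arbitrary vector to each live node. Call an address *undecided* if it contains no $*$ and each of its labels is cut by the vector at the node where that label was assigned. Then the fraction of members with undecided addresses is at most $e^{-h/(2q)}$.

Property (T1) holds because there are at most $B^h$ nodes at depths less than $h$. For (T2), apply Lemma 2.1 at each depth to obtain the bound $(1-1/(2q))^h$.

**Configurations.** The $j$-th co-ordinate of a point $\mathbf a\in[N]^k$ is called its *level in block $j$*. A *configuration* consists of two $n$-tuples $S_1,S_2$ of points of $[N]^k$ and a finite indexed family of *test points*. Its *order type* records, for each block, all the relations $<,=,>$ among the levels. It is *plain* if, in every block, the $2n$ sample levels differ from one another and from all test levels.

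Two plain configurations are *$i$-neighbors* if their order types agree, except possibly for relations in block $i$ between a member of $S_1$ and a member of $S_2$.

**Lemma 2.2 :** Let $G$ be a semialgebraic function on $R^\nu\times R^\nu$ with finitely many values, and let $n,t$ be given. There is $N_0=N_0(G,n,t)$ such that the following holds for $N\ge N_0$. Suppose that a function of configurations with $t+1$ test points $\vec{\mathbf a}$ has the form
$$\Gamma(S_1,S_2,\vec{\mathbf a})=G\big(\mathbf y_1(S_1,\vec{\mathbf a}),\,\mathbf y_2(S_2,\vec{\mathbf a})\big),$$
and that it depends only on the order type. Then, for every plain configuration, there are at most $\nu$ blocks $i$ for which some $i$-neighbor has a different value of $\Gamma$.

**Proof of Lemma 2.2 :** Suppose that there is a set $\mathcal I$ of $\nu+1$ such blocks. Fix $i\in\mathcal I$. The test levels divide block $i$ into gaps. Within each gap, the given configuration and its neighbor are two shuffles of the same two ordered lists. One can pass from the first to the second by repeatedly interchanging a level of $S_1$ with an adjacent level of $S_2$. At some interchange, $\Gamma$ changes. Call it the critical interchange of block $i$, and let $\sigma_i$ and $\sigma_i'$ be the members of $S_1$ and $S_2$ involved.

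Let $R$ be a large integer and $W=2R+n+1$. Assume $N\ge N_0=W(n+t+2)$. In every block, place the distinct levels of $(S_1,\vec{\mathbf a})$ at $W,2W,\ldots$ in their given order. Call the intervals $[lW,lW+2R]$ starting at these levels *windows*. There is room for $n$ levels before, between and after the windows. From now on $\vec{\mathbf a}$ is fixed.

For $\mathbf u\in[R]^{\mathcal I}$, obtain $S_1^{\mathbf u}$ by raising the level of $\sigma_i$ in block $i$ by $2u_i$, for every $i\in\mathcal I$. For $i\in\mathcal I$ and $s\in[R-1]$, define $S_2^{i,s}$ as follows.

- In each block $j\ne i$, place its levels outside the windows, in the order of the given configuration.
- In block $i$, place $\sigma_i'$ at offset $2s+1$ in the window of $\sigma_i$. Place the other levels outside the windows, in the order that holds at the critical interchange.

The configuration $(S_1^{\mathbf u},S_2^{i,s},\vec{\mathbf a})$ has one of the two order types on either side of the critical interchange of block $i$, according as $u_i\le s$ or $u_i>s$. Consequently the array
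$$\Big(G\big(\mathbf y,\ \mathbf y_2(S_2^{i,s},\vec{\mathbf a})\big)\Big)_{i,s}$$
takes $R^{\nu+1}$ different values as $\mathbf y$ runs over the points $\mathbf y_1(S_1^{\mathbf u},\vec{\mathbf a})$.

On the other hand, $G$ is determined by the signs of a fixed finite set of polynomials. By (F4), the array takes at most $C_GR^\nu$ values as $\mathbf y$ runs over $R^\nu$, where $C_G$ depends only on $G$. Choosing $R>C_G$ gives a contradiction. □

**Cubes.** Let $Q=\{1,2\}^k$. A *cube configuration* has the $2^k$ test points $(a_1^{\xi_1},\ldots,a_k^{\xi_k})$, $\xi\in Q$, where $a_j^1<a_j^2$ for each $j$. For samples $S_1,S_2$ and points $(\mathbf x_\xi)_{\xi\in Q}$ in $R^d$, put
$$e_i=\min_{c\in\mathcal C(r,L)}\ 2^{-k}\,\#\{\xi\in Q:\ c(Z(\mathbf x_\xi))\ne\xi_i\}.$$
By (F3), $e_i$ is a Borel function on $(R^d)^{2n+2^k}$ with finitely many values.

Fix a $C^\infty$ probability density supported in the unit ball of $R^d$. Given a map $\mathbf x(\cdot):[N]^k\to R^d$ and $\tau>0$, to *realize* a point $\mathbf a$ means to replace it by $\mathbf x(\mathbf a)+\tau\boldsymbol\zeta$, where $\boldsymbol\zeta$ is a new independent draw from this density.

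**Proposition 2.1 :** There is an absolute constant $C_1$ with the following property. Let $0<\epsilon<1/2$ and $d\ge k\ge(q/\epsilon)^{C_1}\log 2L$. For any $n$, $N$, $\eta>0$ and any depth maps, there exist $\mathbf x(\cdot)$ and $\tau$ satisfying (a)-(c).

(a) Let $i\in[k]$, and let the indicator of $J\subset[N]$ change its value at most $d/k$ times along $1,\ldots,N$. Then a hyperplane strictly separates the closed balls of radius $\tau$ about the points $\mathbf x(\mathbf a)$ with $a_i\in J$ from those with $a_i\notin J$.

(b) For a plain cube configuration $\mathsf C$, let $e_i(\mathsf C)$ be the value of $e_i$ at its image under $\mathbf x(\cdot)$. A realization of $\mathsf C$ has $e_i=e_i(\mathsf C)$ with probability at least $1-\eta$.

(c) If $\mathsf C_0$ is a plain cube configuration and $\mathsf C_i$ is an $i$-neighbor of $\mathsf C_0$ for each $i\in[k]$, then
$$\frac1k\sum_{i=1}^k e_i(\mathsf C_i)\ \ge\ \frac12-\epsilon .$$

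**Proof of Proposition 2.1 :** Let $\mathbf v(\mathbf z)\in R^q$ be the vector of all monomials of degree at most $r$ in $\mathbf z\in R^{2p}$. It is never zero, and every polynomial of degree at most $r$ has the form $\mathbf w'\mathbf v(\mathbf z)$. For $q\le t\le T$, regard
$$\gamma\big(\mathbf v(\mathbf z_0);\mathbf v(\mathbf z_1),\ldots,\mathbf v(\mathbf z_t)\big)\tag{1}$$
as a function $G_t$ of two vectors in $R^{p(t+1)}$. The first collects the first $p$ co-ordinates of all the $\mathbf z_s$, and the second collects the remaining ones.

We may enlarge $N$ so that Lemma 2.2 applies to all the $G_t$. Choose $M$ by (F5), for $B$ colors and one coloring for each order type of a configuration with $t+1$ test points, $q\le t\le T$. Neither $N$ nor $M$ depends on the depth maps.

*(i) Placing the grid.* Let $\kappa=\lfloor d/k\rfloor$. Send $\mathbf a\in[M]^k$ to the vector $(a_j^s)_{j\le k,\,1\le s\le\kappa}$ of powers of its levels, completed by zeros. A subset of levels in one block with at most $\kappa$ changes is strictly separated from its complement by a polynomial of degree at most $\kappa$, and hence by a hyperplane. These finitely many separations persist under small perturbations.

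Choose the points $\mathbf x(\mathbf a)$ independently and uniformly in sufficiently small balls about these vectors. Almost surely, the image of every tuple of $2n+2^k$ distinct grid points is a Lebesgue point of every $e_i$. Fix such a choice. The points of a plain cube configuration are distinct, and $e_i$ has finitely many values. Therefore (a) and (b) hold on $[M]^k$ for all small $\tau$. They remain true on any product subgrid.

*(ii) General position.* Only finitely many values of the depth maps occur on the grid. Perturb their co-ordinates so that they become algebraically independent over the rationals. The perturbed $D_j$ is still a function of $S_j$ and the test point alone. Let $\tilde Z$ be the perturbed transform.

If the perturbation is small enough, every labeling of the grid of the form $c\circ Z$ is also of the form $\tilde c\circ\tilde Z$ with $\tilde c\in\mathcal C(r,L)$. Indeed, on a finite set, each inequality $P>0$ can be replaced by an equivalent inequality $P-\theta>0$ in which $P-\theta$ never vanishes. There are only finitely many samples and labelings to consider. So the perturbation can only decrease $e_i(\mathsf C)$, and it is enough to prove (c) for $\tilde Z$.

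For fixed samples, the vectors $\mathbf v(\tilde Z)$ at distinct grid points are now in general position. This is because the determinant of $q$ monomial vectors is a nonzero polynomial with integer coefficients.

*(iii) Reduction to order types.* Color each configuration with $t+1$ test points by the value of (1) at their images under $\tilde Z$. By the choice of $M$, there is a subgrid $H_1\times\cdots\times H_k$, with $|H_j|=N$, on which these colors depend only on the order type. Identify this subgrid with $[N]^k$, preserving the order in each block. Lemma 2.2 now applies, with $\nu\le p(T+1)$.

*(iv) A common summary.* For $i=0,1,\ldots,k$, let $\mathbf v^{(i)}_\xi$ be the value of $\mathbf v(\tilde Z)$ at test point $\xi$ of $\mathsf C_i$, computed from the samples of $\mathsf C_i$. Build the partition tree of $(\mathbf v^{(0)}_\xi)_{\xi\in Q}$ with height
$$h=\lceil 2q\log(4L/\epsilon)\rceil .$$
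Regard the pivots as indices in $Q$. Call $\xi$ *$i$-stable* if its address has no $*$ and, at each of the $h$ live nodes on its path, its label is unchanged when $\mathbf v^{(0)}$ is replaced by $\mathbf v^{(i)}$ at both $\xi$ and the pivots.

By Lemma 2.2, any one of these labels changes for at most $p(T+1)$ values of $i$. Let $\beta_i$ be the fraction of $\xi$ that are not $i$-stable. Using (T1),
$$\frac1k\sum_i\beta_i\ \le\ \frac{hp(T+1)}k+qB^h2^{-k}.\tag{2}$$

Fix $i$ and a polynomial $\mathbf w'\mathbf v(\mathbf z)$. At each live node, let $A$ be the matrix $A_t$ computed from the vectors $\mathbf v^{(i)}$ at its pivots. Attach the vector $(A^{-1})'\mathbf w$ to this node, and note that
$$\mathbf w'\mathbf v^{(i)}_\xi=\big((A^{-1})'\mathbf w\big)'A\mathbf v^{(i)}_\xi .$$
Suppose that an address has no $*$ and is not undecided. Then one of its labels is not cut, so $I\{\mathbf w'\mathbf v_\xi^{(i)}>0\}$ is the same for all $i$-stable $\xi$ with that address.

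Apply this, together with (T2), to each of the $L$ polynomials of a rule $c\in\mathcal C(r,L)$. On the test points of $\mathsf C_i$, the rule agrees with some function of $\mathrm{ad}(\xi)$, except on a fraction at most $\beta_i+Le^{-h/(2q)}$.

*(v) The information bound.* Let $\xi$ be uniform on $Q$, and let $I_i$ be the mutual information between $\xi_i$ and $\mathrm{ad}(\xi)$. The $\xi_i$ are independent, and the address map does not depend on $i$. Hence $\sum_iI_i\le h\log(B+1)$. By Pinsker's inequality, any function of $\mathrm{ad}(\xi)$ differs from $\xi_i$ with probability at least $1/2-\sqrt{I_i/2}$. Combining this with (iv) and (2),
$$\frac1k\sum_ie_i(\mathsf C_i)\ \ge\ \frac12-\sqrt{\frac{h\log(B+1)}{2k}}-\frac{hp(T+1)}k-qB^h2^{-k}-Le^{-h/(2q)} .$$
The last term is at most $\epsilon/4$. Since $p\le q$, $T=O(q^5)$ and $\log B=O(q\log q)$, each of the other three subtracted terms is at most $\epsilon/4$ when $C_1$ is large enough. □

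In the next two proofs, points are first given real *positions* in $[-1,4)$ in each block. We divide this interval into $N$ equal half-open cells, and the level of a position is the number of its cell.

**Proof of Theorem 2.1 :** Put
$$k=\lceil(2q/\epsilon)^{C_1}\log 2L\rceil,\qquad K=\lceil 8k/\epsilon\rceil,\qquad \ell=1/K .$$
If $C$ is large enough, then $d\ge k(2K+2)$.

For each block, draw $\delta$ uniformly from $(0,\ell)$ and $b$ uniformly from $(0,1-\ell)$. Also draw one uniform variable $U$ on $(0,1)$ for each of the $2n$ training observations. All these variables are independent, within and across blocks. Let $\phi\in[0,\ell)$ be the remainder of $b$ modulo $\ell$, and define the increasing function
$$\alpha(u)=u-\phi+\ell\,\lfloor(u-\phi)/\ell\rfloor .$$
The block has two versions, with the following positions.

| Version | Class 1 observation | Class 2 observation | First test position | Second test position |
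|---|---|---|---|---|
| Neutral | $U$ | $U+\delta$ | $b+\delta$ | $b+\ell$ |
| Separating | $\alpha(U)$ | $\alpha(U)+\ell$ | $\alpha(b+\delta)$ | $\alpha(b+\ell-\delta)+\ell$ |

If $\lfloor(u-\phi)/\ell\rfloor=s$, then $\alpha(u)\in[2s\ell,(2s+1)\ell)$. Since $(b-\phi)/\ell$ is an integer, the following statements hold in both versions.

- The positions within a class are ordered as the $U$'s, and the first test position is below the second.
- A class 1 observation is below the first test position exactly when $U<b+\delta$, and below the second exactly when $U<b+\ell$.
- A class 2 observation is below the first test position exactly when $U<b$, and below the second exactly when $U<b+\ell-\delta$.

Thus the two orders differ only in the interleaving of the two samples.

In each version the $2n+2$ positions are almost surely distinct. Choose $N$, a multiple of $5K$, so that with probability at least $1-\epsilon/8$ they fall in distinct cells in every version of every block. Apply Proposition 2.1 with $\epsilon/2$ in place of $\epsilon$, and with $\eta=\epsilon/8$.

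Let $\mathsf C_0$ use the neutral version in every block. Let $\mathsf C_i$ use the separating version in block $i$ and the neutral version elsewhere. On the event just described, $\mathsf C_0$ is a plain cube configuration and $\mathsf C_i$ is an $i$-neighbor of it. Writing $e_i$ for the value at a realization of $\mathsf C_i$, parts (b) and (c) give
$$\frac1k\sum_iE(e_i)\ \ge\ \frac12-\frac{3\epsilon}4 .$$
So there are a block $i$ and a value of $\omega=(\phi_i,(\delta_j)_{j\ne i})$ with $E(e_i\mid\omega)\ge1/2-3\epsilon/4$. Here the subscripts refer to blocks. Fix this $i$, and condition on this $\omega$.

The realized samples of $\mathsf C_i$ are now independent i.i.d. samples from two populations $F_1,F_2$ with compactly supported $C^\infty$ densities. They are independent of the realized test points $\mathbf x_\xi$. In block $i$, class 1 occupies only intervals $[2s\ell,(2s+1)\ell)$ with $-1\le s\le K-1$, and class 2 avoids them. These intervals are unions of cells. By (a), the populations are separable.

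Next consider the law of $\mathbf x_\xi$ for fixed $\xi$. In block $i$, each of $b+\delta$ and $b+\ell-\delta$ is uniform on $(\phi,\phi+1-\ell)\subset(0,1)$. In any other block, each test position is uniform on an interval of length $1-\ell$ contained in $(\delta,1)$, which lies in the range of both classes. The blocks are independent. Hence the law of $\mathbf x_\xi$ is within total variation distance $k\ell\le\epsilon/8$ of $F_{\xi_i}$. For every selection rule, therefore,
$$\Delta_n\ \ge\ 2^{-k}\sum_\xi P\{\hat c(Z(\mathbf x_\xi))\ne\xi_i\mid\omega\}-\frac\epsilon8\ \ge\ E(e_i\mid\omega)-\frac\epsilon8\ \ge\ \frac12-\epsilon .\qquad□$$

**Proof of Corollary 2.1 :** A comparison of the distances from $Z(\mathbf x)$ to two training points is a linear inequality in $Z(\mathbf x)$. So rule (i) uses at most $4n^2$ linear inequalities. Rules (ii) and (iii) use at most $2n$ and $8pn$, respectively. Apply Theorem 2.1 with $r=1$ and $L=8pn^2$. □

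**Proof of Theorem 2.2 :** In this proof, Proposition 2.1 and the quantities $e_i$ are used with the class $\mathcal C(r,1)$ and with $\epsilon=1/4$. Put $k=\lceil(4q)^{C_1}\rceil$. If $C$ is large enough, then $d\ge3k$.

Suppose that each block contains $m$ *marks*. For each $i$, consider a coloring, with $2L$ colors, of the choices of two marks in block $i$ and one mark in every other block. By (F5), there is $m=m(k,L)$ such that, for any $k$ such colorings, one can retain two marks in every block so that each coloring is constant on the retained marks. Fix this $m$.

For each block, independently, draw $\delta$ uniformly from $(0,1/2)$, draw $m$ marks uniformly from $(1/2,1)$, and draw the variables $U$ as before. In the neutral version, the two classes have positions $U$ and $U+\delta$, and the marks are the test positions.

For two marks $y<y'$, define a separating version as follows. Put $s=y-\delta$, $s'=y'$, and
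$$\alpha_1(u)=u+1+2I\{u\ge s'\},\qquad \alpha_2(u)=u+2I\{u\ge s\}.$$
A class $j$ observation has position $\alpha_j(U)$, and the two test positions are $\alpha_1(y)<\alpha_2(y'-\delta)$. A class 1 observation is below them exactly when $U<y$ and $U<y'$, respectively. A class 2 observation is below them exactly when $U<y-\delta$ and $U<y'-\delta$. These are the same relations as for $y,y'$ in the neutral version.

A *problem* is specified by a block $i$ and two marks $y<y'$ in it. It uses the corresponding separating version in block $i$, and the neutral version elsewhere. It has $2m^{k-1}$ test points. Those using the first test position of block $i$ are assigned to class 1, and the others to class 2. Realize the samples and test points of every problem. Call a problem *solvable* if some rule in $\mathcal C(r,L)$ classifies all its test points correctly.

Choose $N$ to be a large multiple of 5, and then $\eta$ small. With probability at least $1/2$, the following two statements then hold. In every version of every block, the positions fall in distinct cells. Also, the equality in Proposition 2.1(b) holds for every cube in every problem.

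On this event, some problem is not solvable. To see this, suppose that all are solvable, and fix a correct rule for each. Two test points of a problem that use the same marks outside block $i$ are classified differently. So one of the $L$ inequalities distinguishes them. Color this choice of marks by the number of that inequality and its truth value at the class 1 point. By the choice of $m$, we can retain two marks in every block so that all $k$ colorings are constant. For the resulting cube, a single inequality classifies the realization of $\mathsf C_i$ perfectly, for every $i$. Thus $e_i(\mathsf C_i)=0$ for all $i$, which contradicts (c).

It follows that there are a block $i$ and an ordered pair of indices of marks such that, with probability at least $1/(2km^2)$, these marks satisfy $y<y'$ and their problem is not solvable. The populations generating the samples of this problem depend only on $\omega=(s,s',(\delta_j)_{j\ne i})$. They have compactly supported $C^\infty$ densities. They are separable by (a), since in block $i$ class 1 lies in $[1,2)\cup[3,4)$ and class 2 lies outside this set. Define
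$$\rho(\omega)=\int P\{\text{the problem is not solvable}\mid\omega,\ \delta_i=\delta\}\,d\delta ,$$
where the integral is over $0<\delta<1/2$ with $1/2<s+\delta<s'$. The density of $(s,s',\delta_i)$ is at most 8, and $(s,s')$ lies in $(0,1)\times(1/2,1)$. Hence some $\omega$ has $\rho(\omega)\ge1/(16km^2)$.

Fix this $\omega$, its populations $F_1,F_2$, and any selection rule. If the problem is not solvable, the selected rule misclassifies some test point. In block $i$, the test positions are $\alpha_1(s+\delta)$ and $\alpha_2(s'-\delta)$. Under Lebesgue measure on the range of integration, their distributions are dominated by those of the respective classes. In every other block, the distribution of a mark is at most twice that of either class. The samples are independent of all these variables given $\omega$. Summing over the test points,
$$\rho(\omega)\ \le\ (2m)^{k-1}\cdot2\Delta_n .$$
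So we can take $c_0=\{32km^2(2m)^{k-1}\}^{-1}$, which depends only on $p$, $r$ and $L$. □

**Proof of Theorem 3.1 :** Here we use the partition tree with $q=d+1$ and $h=\lceil2q\log(1/\epsilon)\rceil$. Put $L=(B+1)^h$, which satisfies the stated bound. The vectors $(1,\mathbf X)$, for $\mathbf X$ in $S_1$, are almost surely in general position. Build their tree, always choosing the lexicographically first suitable tuple of pivots. By (F3), this construction is measurable.

Any $\mathbf x\in R^d$ receives an address by passing $(1,\mathbf x)$ down the tree. Let $D_1(S_1,\mathbf x)\in[L]$ be the number of this address, and let $D_2=0$. Assign $\mathbf x$ to class 2 if and only if its address is shared by a member of $S_2$. This rule belongs to $\mathcal C(1,L)$.

Given $S_1$, let $\pi_1,\ldots,\pi_L$ be the probabilities of the addresses under $F_2$. The error for class 2 is $\sum_l\pi_l(1-\pi_l)^n\le L/n$.

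For class 1, let $\mathbf w'(1,\mathbf x)=0$ be a separating hyperplane. Attach $(A^{-1})'\mathbf w$ to each live node, where $A$ is the matrix of that node. An address can occur in both classes only if it contains $*$ or is undecided. By (T1) and (T2), such addresses account for at most a fraction $\epsilon+qB^h/n$ of $S_1$.

The set of points with a given address is an intersection of at most $h$ sets of the form $\{\mathbf x:g(A(1,\mathbf x))=\lambda\}$, where $A$ is nonsingular and $\lambda$ is a label. By (F4), these intersections form a class whose VC dimension is bounded in terms of $d$ and $h$. By (F2), the error for class 1 is at most $\epsilon+qB^h/n+L\theta_n$, where $\theta_n\to0$ at a rate depending only on $d$ and $h$. The average of the two errors is at most $\epsilon$ for all $n\ge n_0(d,\epsilon)$. □

## References

[1] Alon, N., Livni, R., Malliaris, M. and Moran, S. (2019) Private PAC learning implies finite Littlestone dimension. *Proc. 51st ACM Symp. Theory of Computing*, 852-860.

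[2] Cuesta-Albertos, J. A., Febrero-Bande, M. and Oviedo de la Fuente, M. (2017) The DD$^G$-classifier in the functional setting. *TEST*, **26**, 119-142.

[3] Dutta, S., Ghosh, A. K. and Chaudhuri, P. (2011) Some intriguing properties of Tukey's half-space depth. *Bernoulli*, **17**, 1420-1434.

[4] Forster, J. (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, **65**, 612-625.

[5] Ghosh, A. K. and Chaudhuri, P. (2005) On maximum depth and related classifiers. *Scand. J. Statist.*, **32**, 327-350.

[6] Goldberg, P. W. (2001) When can two unsupervised learners achieve PAC separation? *Proc. 14th Conf. Computational Learning Theory*.

[7] Goldberg, P. W. (2006) Some discriminant-based PAC algorithms. *J. Mach. Learn. Res.*, **7**, 283-306.

[8] Graham, R. L., Rothschild, B. L. and Spencer, J. H. (1990) *Ramsey Theory*, 2nd ed. Wiley, New York.

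[9] Haussler, D. and Welzl, E. (1987) $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, **2**, 127-151.

[10] Hubert, M., Rousseeuw, P. and Segaert, P. (2017) Multivariate and functional classification using depth and distance. *Adv. Data Anal. Classif.*, **11**, 445-466.

[11] Kane, D. M., Lovett, S. and Moran, S. (2018) Generalized comparison trees for point-location problems. *Proc. 45th Int. Colloq. Automata, Languages and Programming*.

[12] Kaplan, I., Onshuus, A. and Usvyatsov, A. (2013) Additivity of the dp-rank. *Trans. Amer. Math. Soc.*, **365**, 5783-5804.

[13] Kremer, I., Nisan, N. and Ron, D. (1999) On randomized one-round communication complexity. *Comput. Complexity*, **8**, 21-49.

[14] Lange, T., Mosler, K. and Mozharovskyi, P. (2014) Fast nonparametric classification based on data depth. *Statist. Papers*, **55**, 49-69.

[15] Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012) DD-classifier : nonparametric classification procedure based on DD-plot. *J. Amer. Statist. Assoc.*, **107**, 737-753.

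[16] Long, P. M., Servedio, R. A. and Simon, H. U. (2007) Discriminative learning can succeed where generative learning fails. *Inform. Process. Lett.*, **103**, 131-135.

[17] Paindaveine, D. and Van Bever, G. (2015) Nonparametrically consistent depth-based classifiers. *Bernoulli*, **21**, 62-82.

[18] Pollack, R. and Roy, M.-F. (1993) On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris Sér. I*, **316**, 573-577.

[19] van den Dries, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge.

[20] Vapnik, V. N. and Chervonenkis, A. Ya. (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, **16**, 264-280.

[21] Willard, D. E. (1982) Polygon retrieval. *SIAM J. Comput.*, **11**, 149-165.
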